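# Disturbance limits of predictive stability filters with continuous warmstarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive stability filters make a proposed input safe and stabilizing by comparing it with a warmstart input sequence. Their guarantee holds for a prescribed disturbance set, provided that the next candidate sequence depends continuously on the current plan and the disturbance. In this paper, we show how this requirement limits the disturbance set. Suppose that the nominal candidate is the shifted plan, the admissible set is triangulable, and the disturbance set is path-connected. Then every periodic disturbance must admit a constrained response of the same period, whatever the horizon, costs and constraint tightening. For a kinematic vehicle following a leader at normalized speed $\epsilon\le 1/3$ in a sufficiently wide lane, such designs tolerate lateral disturbances exactly up to $\epsilon$, whereas the physical limit is $1$. We then construct a design, with a non-quadratic cost, that stores a clock in the warmstart. It meets all assumptions of the existing stability theorem and attains the limit $1$, even at standstill, where Brockett's condition fails. At standstill in a narrow lane, no design with a continuous candidate attains this limit.

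**Keywords:** Robust Model Predictive Control, Safety Filters, Topological Obstructions, Automotive

## 1. Introduction

A safety filter sits between a plant and an untrusted controller, such as a human or a learning algorithm, and changes the proposed input only as far as the constraints require. Predictive safety filters make this decision by model predictive control (MPC), see Wabersich and Zeilinger (2021). The predictive stability filter of Didier et al. (2024) adds a Lyapunov constraint and achieves robust asymptotic stability for a disturbance set chosen in advance. This guarantee rests on a continuous function that turns the current plan and the measured disturbance into a feasible candidate for the next step.

It is natural to ask how large the disturbance set can be. Consider a car in a traffic jam that must keep both its lane and its distance to the car ahead, despite a sideways drift. At speed, a constant heading cancels the drift. As the traffic stops, this no longer works, and the car can hold its lane only by moving back and forth. One might expect a long horizon and a good constraint tightening to let the filter certify such a maneuver.

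In this work, we show that they do not, if the candidate is obtained in the usual way by shifting the plan and the admissible set is triangulable. We also show that a different use of the warmstart closes the entire gap when the lane is wide enough.

### 1.1 Related work and contribution

The filter of Didier et al. (2024) builds on the analysis of suboptimal MPC by Allan et al. (2017) and on constraint tightening designs such as Chisci et al. (2001) and Köhler et al. (2018). Milios et al. (2024) treat further stability notions and tracking, and Saccani et al. (2026) schedule the required decrease. These works give sufficient conditions. Cai et al. (2026) certify the largest disturbance radius for a given linear tube design. We are not aware of an earlier bound for these filters that is uniform over horizons, costs and tightenings.

Necessary conditions for continuous stabilization go back to Brockett (1983) and, in discrete time, to Lin and Byrnes (1994). Kalabić et al. (2017) use the Lefschetz–Hopf theorem to show that MPC laws on certain manifolds must be discontinuous. Zoboli et al. (2022) obtain equilibria of perturbed systems from Brouwer's theorem. The closest conditions for safety are those of Kvalheim and Koditschek (2022) and de Sa and Ames (2026), for continuous-time static feedback and sets of nonzero Euler characteristic.

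Our Theorem 6 differs in that *i)* it concerns the set of states and warmstarts, which need not be a manifold and may have any Euler characteristic, and *ii)* it covers every periodic disturbance in the whole prescribed set. Its proof uses the classical argument behind asymptotic fixed point theorems, see Browder (1959).

Time-periodic feedback is a well-known way around Brockett's condition (Coron, 1992), and cusp-shaped domains are familiar from discontinuous nonholonomic control (Astolfi, 1996). Theorem 10 borrows both ideas. Its difficulty is that the filter has no access to time. The clock must *i)* start from rest under a continuous update, *ii)* never increase the nominal cost, and *iii)* fit into a feasible input sequence. The theorem gives exact disturbance thresholds for a vehicle, with and without shifting. In particular, the assumptions of Didier et al. (2024) do not imply Brockett's condition.

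Section 2 recalls the filter, and Section 3 defines the classes of designs. Section 4 proves the general bound. Section 5 determines the thresholds for the vehicle.

### 1.2 Notation

The Euclidean norm is $\|\cdot\|$, and input sequences are written in bold. Subscripts denote prediction stages, and $x(k)$ is a value at time $k$. We write $r_+=\max\{r,0\}$ and $\operatorname{sat}(r)=\max\{-1,\min\{1,r\}\}$. The classes $\mathcal K$ and $\mathcal K_\infty$ have their usual meaning.

## 2. Preliminaries

We consider the system
$$x^+=f(x,u,w),\qquad (x,u)\in\mathcal Z,\quad w\in\mathcal W,$$
where $f$ is continuous, $f(0,0,0)=0$, and $\mathcal Z$ and $\mathcal W$ are compact and contain the origin.

A *design* consists of a horizon $N\ge1$, sets $\Omega_0,\dots,\Omega_{N-1}$ and $\mathcal Z_f$, a stage cost $l$, a terminal cost $m$, and candidate generating functions $\xi_c$ and $\xi_f$. For $s=(x,\mathbf u)$, let $z_0=x$ and $z_{i+1}=f(z_i,u_i,0)$, and define
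$$\mathcal F=\{s\mid (z_i,u_i)\in\Omega_i \text{ for } 0\le i<N,\ z_N\in\mathcal Z_f\},\qquad V(s)=\sum_{i=0}^{N-1}l(z_i,u_i)+m(z_N).$$
The candidate dynamics are
$$g(s,w)=\big(x^+,\ \xi_c(x^+,\mathbf u,w)\big),\qquad x^+=f(x,u_0,w).$$

Fix $\rho\in[0,1)$. Given the state $x$ and a warmstart $\tilde{\mathbf u}$, the filter minimizes an arbitrary objective over all $\mathbf v$ with
$$(x,\mathbf v)\in\mathcal F,\qquad V\big(g((x,\mathbf v),0)\big)\le V((x,\tilde{\mathbf u}))-(1-\rho)\,l(x,\tilde u_0), \tag{1}$$
and applies $v_0$. The next warmstart is $\xi_c(x^+,\mathbf v,w)$. It is replaced by $\xi_f(x^+,\mathbf v)$ if $x^+\in\mathcal Z_f$ and this does not increase $V$. The *admissible set* $\bar{\mathcal F}_\rho$ consists of all $(x,\tilde{\mathbf u})\in\mathcal F$ for which (1) is feasible.

**Definition 1 (Valid design).** A design is *valid* if the following hold.

1. The costs are continuous, $l(0,0)=m(0)=0$ and $m\ge0$. For some $\alpha_l\in\mathcal K_\infty$, we have $l(x,u)\ge\alpha_l(\|(x,u)\|)$ on every $\Omega_i$.
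2. The sets $\Omega_i\subseteq\mathcal Z$ and $\mathcal Z_f$ are compact, and $\mathcal Z_f$ has the origin in its interior.
3. The function $\xi_c$ is continuous, $0\in\bar{\mathcal F}_\rho$, and $g(\bar{\mathcal F}_\rho\times\mathcal W)\subseteq\bar{\mathcal F}_\rho$.
4. On $\bar{\mathcal F}_\rho$, we have $V(g(s,0))\le V(s)-\alpha_l(\|(x,u_0)\|)$.
5. Some subset of $\bar{\mathcal F}_\rho$ is robustly positively invariant when $\xi_f$ replaces $\xi_c$, and $V((x,\xi_f(x,\mathbf u)))\le m(x)$ for $x\in\mathcal Z_f$.

These are the assumptions of Didier et al. (2024), together with the fact $0\in\bar{\mathcal F}_\rho$ used in their proofs. Their main theorem concludes that the filter is recursively feasible and that $(x,\tilde{\mathbf u})=0$ is robustly asymptotically stable on $\bar{\mathcal F}_\rho$. Our negative results need validity for only one $\rho$. The designs we construct are valid for all $\rho\in[0,1)$ at once.

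For a valid design, $\bar{\mathcal F}_\rho$ is the projection of a compact set and hence compact. Moreover, $V(0)=0$ and
$$V(s)\ge\alpha_l\big(\max\{\|x\|,\|u_0\|,\dots,\|u_{N-1}\|\}\big)\qquad\text{for } s\in\mathcal F. \tag{2}$$

## 3. Classes of filter designs

In this section, we isolate two properties of standard designs and give a convenient test for validity.

**Definition 2 (Shifting design).** A design is *shifting* if, for every $(x,\mathbf u)\in\bar{\mathcal F}_\rho$, the first $N-1$ entries of $\xi_c(f(x,u_0,0),\mathbf u,0)$ are $u_1,\dots,u_{N-1}$.

Nothing is required of the last entry, or of the response to $w\neq0$. The candidates of Chisci et al. (2001) and Köhler et al. (2018) are shifting, because their feedback corrections vanish for $w=0$. Every design with $N=1$ is shifting.

**Definition 3 (Regular design).** A design is *regular* if $\bar{\mathcal F}_\rho$ is triangulable, i.e., homeomorphic to a finite simplicial complex.

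Compact semianalytic sets, and in particular compact semialgebraic sets, are triangulable (Łojasiewicz, 1964). A design with $\bar{\mathcal F}_\rho=\mathcal F$ is therefore regular whenever $f$ is real analytic or semialgebraic and the sets $\Omega_i$ and $\mathcal Z_f$ are semialgebraic. The equality $\bar{\mathcal F}_\rho=\mathcal F$ follows from the usual decrease condition, which is (b) below.

**Proposition 4.** Let items 1 and 2 of Definition 1 hold, and let $\xi_c$ be continuous. Suppose that

- (a) $g(\mathcal F\times\mathcal W)\subseteq\mathcal F$;
- (b) $V(g(s,0))\le V(s)-l(x,u_0)$ for all $s\in\mathcal F$;
- (c) for each $x\in\mathcal Z_f$, there is $\mathbf u$ with $(x,\mathbf u)\in\mathcal F$ and $V((x,\mathbf u))\le m(x)$.

Then, for a suitable $\xi_f$ and all $\rho\in[0,1)$, the design is valid and $\bar{\mathcal F}_\rho=\mathcal F$.

*Proof.* By (b), the choice $\mathbf v=\tilde{\mathbf u}$ satisfies (1), so $\bar{\mathcal F}_\rho=\mathcal F$. Condition (c) at $x=0$ and (2) give $0\in\mathcal F$. Items 3 and 4 follow.

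Let $\xi_f(x,\cdot)$ be a minimizer of $V((x,\mathbf u))$ over $(x,\mathbf u)\in\mathcal F$, whenever such sequences exist. By (a), they exist at every successor state, so $\mathcal F$ is robustly positively invariant under $\xi_f$. The bound in item 5 follows from (c). ∎

## 4. Main theoretical result

In this section, we show that a regular shifting design forces the plant to have periodic responses. We write $g_w=g(\cdot,w)$. The first step is that a shifting design forgets its warmstart.

**Proposition 5.** For a valid shifting design, the iterates $g_0^k$ converge to $0$ uniformly on $\bar{\mathcal F}_\rho$.

*Proof.* Let $(x(k),\mathbf u(k))=g_0^k(s)$. Summing item 4 of Definition 1 shows that $(x(k),u_0(k))\to0$. By the shift, $u_i(k)=u_0(k+i)$ for $i<N$, so $g_0^k(s)\to0$.

The continuous functions $V\circ g_0^k$ thus decrease pointwise to zero on a compact set. By Dini's theorem, they converge uniformly, and (2) gives the claim. ∎

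We use the Lefschetz fixed point theorem in the following form (Hatcher, 2002, Theorem 2C.3). Let $\Phi$ be a continuous self-map of a nonempty finite simplicial complex $X$, and let $\tilde H_j$ denote reduced homology. If
$$\Lambda(\Phi)=1+\sum_{j\ge0}(-1)^j\operatorname{tr}\big(\Phi_*\mid\tilde H_j(X;\mathbb Q)\big)$$
is nonzero, then $\Phi$ has a fixed point. Homotopic maps have the same number $\Lambda$.

**Theorem 6 (Periodic responses).** Let $\mathcal W$ be path-connected, and consider a valid regular design. Suppose that the design is shifting, or that $\bar{\mathcal F}_\rho$ has the rational homology of a point. Then there is $\sigma\in\mathcal K$ with the following property. For every $T\ge1$ and all $w(0),\dots,w(T-1)\in\mathcal W$, there exist $(x(k),u(k))\in\mathcal Z$ with
$$x(k+1)=f(x(k),u(k),w(k))\quad(0\le k<T),\qquad x(T)=x(0),$$
and
$$\sum_{k=0}^{T-1}\alpha_l(\|(x(k),u(k))\|)\le\sum_{k=0}^{T-1}\sigma(\|w(k)\|). \tag{3}$$

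*Proof.* Let $X=\bar{\mathcal F}_\rho$. We first show that $\Lambda(g_0^T)=1$. This is immediate if the reduced rational homology of $X$ vanishes.

Suppose instead that the design is shifting. Since $X$ is triangulable, the origin has a contractible neighborhood $O$ in $X$. By Proposition 5, $g_0^k(X)\subseteq O$ for some $k$, so $g_0^k$ induces the zero map on reduced homology. Hence $(g_0)_*$ is nilpotent on each $\tilde H_j(X;\mathbb Q)$, and all its positive powers have trace zero. This gives $\Lambda(g_0^T)=1$.

Next, join each $w(k)$ to $0$ by a path in $\mathcal W$. By item 3 of Definition 1, these paths define a homotopy of self-maps of $X$ from $g_0^T$ to
$$\Phi=g_{w(T-1)}\circ\dots\circ g_{w(0)}.$$
Thus $\Lambda(\Phi)=1$, and $\Phi$ has a fixed point $s(0)$. Put $s(k+1)=g_{w(k)}(s(k))$. The states and first inputs of the points $s(k)$ form the required trajectory, and they lie in $\Omega_0\subseteq\mathcal Z$.

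Finally, $V\circ g$ is uniformly continuous on $X\times\mathcal W$. Hence there is $\sigma\in\mathcal K$ with $V(g_w(s))\le V(g_0(s))+\sigma(\|w\|)$ on this set. Combining this with item 4 and summing over one period yields (3). ∎

**Corollary 7.** Under the assumptions of Theorem 6,
$$\mathcal W\subseteq\{w\mid f(x,u,w)=x\text{ for some }(x,u)\in\mathcal Z\}. \tag{4}$$
If in addition $f(x,u,w)=f_0(x,u)+w$ and $0\in\operatorname{int}\mathcal W$, then Brockett's condition holds: the image of every neighborhood of the origin under $(x,u)\mapsto x-f_0(x,u)$ is a neighborhood of the origin.

*Proof.* Take $T=1$. By (3), the steady states tend to the origin as $w\to0$. ∎

The right-hand side of (4) does not depend on the design, so it can be checked before a horizon or a tightening is chosen. It also separates robustness by design from inherent robustness. For the system $x^+=x+(u,u^3)+w$, the right-hand side lies on a curve. Hence no valid regular shifting design exists for any path-connected $\mathcal W$ with nonempty interior. Nevertheless, MPC for this system is inherently robust (Allan and Rawlings, 2018).

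**Remark 8.** For linear dynamics and convex $\mathcal Z$, condition (4) is necessary for every controller. Indeed, the time averages of a constrained trajectory under a constant disturbance accumulate at a steady state. The bound therefore restricts only nonlinear or nonconvex problems.

**Remark 9.** Regularity cannot be omitted. Kinoshita (1953) constructed a compact contractible set $K\subset\mathbb R^3$ with a continuous self-map that has no fixed point. Assume $0\in K$, and let $H_r:K\to K$, $r\in[0,1]$, be a homotopy with $H_r\equiv0$ for $r\le1/2$ and with $H_1$ equal to that map.

Take $x\in\mathbb R^3\times\mathbb R$, $f(x,u,w)=(u,w)$, $\mathcal W=[0,1]$ and $N=1$. With $D$ the closed ball of radius $1/2$ in $\mathbb R^4$, set
$$\mathcal Z=\Omega_0=\{((\zeta,r),H_r(\zeta))\mid \zeta\in K,\ r\in[0,1]\}\cup(D\times\{0\}),\qquad \mathcal Z_f=(K\times\{0\})\cup D.$$
Let $l=\|x\|^2+\|u\|^2$ and $m=\|x\|^2$, and let $\xi_c$ be a continuous extension of $H_w(u)$. Then $\mathcal F=\Omega_0$, conditions (a) and (b) of Proposition 4 hold by substitution, and (c) holds with $u=0$. The design is thus valid and shifting. However, a steady state for $w=1$ would be a fixed point of $H_1$.

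## 5. Example and filter design

In this section, we show that (4) can be attained, that it can lie arbitrarily far below the physical limit, and that it can fail without the shift.

A vehicle follows a leader that advances by $\epsilon\ge0$ per step. The state $x=(d,y)$ consists of the longitudinal and lateral errors. The input $u=(a,b)$ consists of the displacement relative to the leader and the slope of the heading. The dynamics are
$$d^+=d+a,\qquad y^+=y+(\epsilon+a)\,b+w, \tag{5}$$
and we write $f_0(x,u)=f(x,u,0)$. The constraint and disturbance sets are
$$\mathcal Z=\{|d|\le\bar d,\ |y|\le\bar y,\ |a|\le1,\ |b|\le1\},\qquad \mathcal W=[-\bar w,\bar w].$$
For $\epsilon>0$, the linearization at the origin is controllable. For $\epsilon=0$, Brockett's condition fails.

**Theorem 10 (Exact disturbance thresholds).** Let $0\le\epsilon\le1/3$, $\bar d\ge1$, $\bar y\ge8$ and $\bar w>0$.

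1. A valid regular shifting design for (5) exists if and only if $\bar w\le\epsilon$.
2. A valid regular design for (5) exists if and only if $\bar w\le1$, and the horizon $N=17$ suffices.
3. If $\bar w>1$, no input sequence satisfies the constraints under the constant disturbance $\bar w$.

The proof occupies Sections 5.1–5.3.

### 5.1 Upper bounds and a shifting design

A steady state of (5) has $a=0$ and $w=-\epsilon b$. By Corollary 7, a valid regular shifting design therefore requires $\bar w\le\epsilon$.

For $|a|\le1$, we have $(1+\epsilon a)^2-(\epsilon+a)^2=(1-a^2)(1-\epsilon^2)\ge0$, so $|\epsilon+a|\le1+\epsilon a$. It follows that
$$y^++\epsilon d^+\ge y+\epsilon d+w-1.$$
This proves item 3, and hence the necessity in item 2.

Now let $0<\bar w\le\epsilon$. Take $N=1$, $\Omega_0=\mathcal Z$ and $\mathcal Z_f=\{|d|+|y|\le\epsilon/2\}$, with $l=\|x\|^2+\|u\|^2$ and $m=(1+4/\epsilon^2)\|x\|^2$. Define $\xi_c(x,\cdot,\cdot)=\kappa_0(x)$, where
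$$\kappa_0(x)=\Big(-d,\ -\operatorname{sat}\frac{y}{\max\{\epsilon-d,\ \epsilon/2\}}\Big).$$
Let $z=(d,y)\in\mathcal Z_f$ and $x=z+(0,w)$. Then $(x,\kappa_0(x))\in\mathcal Z$ and $f_0(x,\kappa_0(x))=(0,y')$, where
$$|y'|=(|y+w|-\epsilon+d)_+\le|y|+|d|\le\epsilon/2.$$
This gives (a) of Proposition 4. For $w=0$, we have $y'=0$, so $V((z,\kappa_0(z)))=l(z,\kappa_0(z))\le m(z)$. This gives (b) and (c). The set $\mathcal F$ is semialgebraic, which completes the proof of item 1.

### 5.2 A continuous controller with a clock

It remains to construct a design for $\bar w=1$, which then serves all smaller bounds. We first build a continuous controller with memory.

**Steering law.** Define
$$\beta(y,c)=-\operatorname{sat}\frac{yc}{\max\{c^2,\ |y|/400\}},\qquad \beta(0,0)=0.$$
Bounding the maximum from below by either entry, or by their geometric mean, gives
$$|\beta(y,c)|\le\min\{1,\ 20\sqrt{|y|},\ 400|c|\}. \tag{6}$$
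In particular, $\beta$ is continuous. For a longitudinal target $t$, let
$$\kappa(x,t)=\big(t-d,\ \beta(y,c)\big),\qquad c=\epsilon+t-d,$$
so that $c$ is the speed of the vehicle. Then $f_0(x,\kappa(x,t))=(t,y')$, where
$$|y'|\le|y|\ \text{ always},\qquad |y'|=(|y|-|c|)_+\ \text{ if } |c|\ge\sqrt{|y|}/20. \tag{7}$$

**Clock.** Let $\Theta$ be the interval $[0,3]$ with the points $1$ and $3$ identified. It consists of a *stem* $[0,1)$ and a *loop*, which we identify with $\mathbb R/2\mathbb Z$. We define a phase update $h$ and a waveform $\psi$.

On the stem, with $\omega=|w|^{1/8}$, set
$$h(\theta,w)=\min\{2,\ \theta+3\omega+(2\theta-1)_+\},\qquad \psi(\theta)=-\tfrac12.$$
On the loop, write $\theta=j+\tau$ with $j\in\{1,2\}$ and $\tau\in(0,1]$, and set
$$h(\theta,w)=j+1+\min\{3\tau,1\}\pmod 2,$$
$$p(\theta)=\min\{1,(2-3\tau)_+\},\qquad \psi(\theta)=(-1)^j\big(p(\theta)-\tfrac12\big).$$
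The one-sided limits of $h$ and $\psi$ agree at $\theta=1$ and $\theta=2$, so both maps are continuous. The function $p$ is lower semicontinuous, and the loop is invariant under $h$.

For $\theta$ on the loop and $\theta'=h(\theta,w)$, we have
$$|\psi(\theta')-\psi(\theta)|=1-p(\theta)+p(\theta'). \tag{8}$$
Indeed, if $\tau\le1/3$, then $p(\theta)=1$ and both sides equal $p(\theta')$. If $\tau>1/3$, then $p(\theta')=0$ and both sides equal $1-p(\theta)$.

Since $|\psi|\le1/2$, identity (8) shows that $p$ is nonincreasing along an orbit on the loop. Any value in $(0,1)$ is followed by $0$, so $p$ changes at most twice. At all other steps, $\psi$ alternates between $\pm1/2$. Thus $p$ measures the total stroke that the waveform can still lose.

**Controller.** Let $z=(d,y)$ be the state predicted at the previous step, so that the measured state is $x=(d,Y)$ with $Y=y+w$. The controller computes
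$$\theta'=h(\theta,w),\qquad A=\min\big\{1,\max\{\omega,\sqrt{|Y|}\}\big\},\qquad t=A\,\psi(\theta'),$$
$$u=\kappa(x,t),\qquad z'=f_0(x,u)=(t,y'). \tag{9}$$
All these maps are continuous in $(z,\theta,w)$. Define $\mathcal S=\mathcal S_1\cup\mathcal S_2$ by
$$\mathcal S_1=\{(z,\theta)\mid \theta\in[0,1],\ -\tfrac12\le d\le0,\ |y|\le\theta^4d^4\},$$
$$\mathcal S_2=\{(z,\theta)\mid \theta\text{ on the loop},\ |d|\le\tfrac12,\ B(z,\theta)\le6\},$$
where
$$B(z,\theta)=|y|+\epsilon d+2p(\theta)+2|d-\psi(\theta)|.$$
The set $\mathcal S$ is compact, and $|y|\le6+1/6$ on it. On the stem, the phase records how far disturbances have widened the cusp $\mathcal S_1$. On the loop, it drives the back-and-forth motion.

**Proposition 11.** If $(z,\theta)\in\mathcal S$ and $|w|\le1$, then $(x,u)\in\mathcal Z$ and $(z',\theta')\in\mathcal S$. If moreover $w=0$ and $\theta'$ lies on the stem, then $y'=0$.

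*Proof.* We have $|d|,|t|\le1/2$ and $|Y|\le8$, so $(x,u)\in\mathcal Z$. Write $a=t-d$ and $c=\epsilon+a$. We distinguish three cases.

*Case I: $\theta'$ lies on the stem.* Then so does $\theta$, and $\theta+3\omega\le\theta'<1$. With $\eta=|Y|^{1/4}$, subadditivity of the fourth root gives
$$\eta\le\theta|d|+\omega^2<\tfrac12. \tag{10}$$
Hence $A=\max\{\omega,\eta^2\}$, $t=-A/2$ and $c=\epsilon+|d|-A/2$.

If $c\ge\eta^2/2$, then $c\ge\sqrt{|Y|}/20$ and $c\ge|Y|$. By (7), $y'=0$.

Otherwise, $|d|<(A+\eta^2)/2\le A$, and (10) gives $\eta\le(\theta+\omega)A\le A$. If $\eta^2>\omega$, this would mean $0<\eta\le\eta^2$, contradicting (10). So $A=\omega$ and $\eta\le\omega$. Using (10) again,
$$|y'|^{1/4}\le\eta\le\theta\,\frac{\omega+\omega^2}{2}+\omega^2\le(\theta+3\omega)\frac{\omega}{2}\le\theta'|t|.$$
In both situations, $(z',\theta')\in\mathcal S_1$, and $y'=0$ if $w=0$.

*Case II: $\theta'$ lies on the loop and $|Y|\le2$.* Since $|t-\psi(\theta')|\le1/2$, we have $B(z',\theta')\le2+\frac16+2+1<6$.

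*Case III: $\theta'$ lies on the loop and $|Y|>2$.* Then $|y|>1$, so $(z,\theta)\in\mathcal S_2$. Moreover, $A=1$ and $t=\psi(\theta')$. We claim that
$$|y'|\le|Y|-(2|a|-1+\epsilon a). \tag{11}$$
If $|c|\ge1/6$, then $|y'|=|Y|-|c|$ by (7), because $\sqrt8/20<1/6$ and $|c|<2$. The claim follows from
$$|c|-\epsilon a\ge|a|-\epsilon(1-|a|)\ge2|a|-1.$$
If $|c|<1/6$, then $-1/2<a<1/6$. The bracket in (11) is then negative, and the claim follows from $|y'|\le|Y|$.

Since $|Y|\le|y|+1$, inequality (11) gives
$$|y'|+\epsilon t\le|y|+\epsilon d+2(1-|a|).$$
By (8) and the triangle inequality,
$$1-|a|\le p(\theta)-p(\theta')+|d-\psi(\theta)|.$$
Together, these yield $B(z',\theta')\le B(z,\theta)\le6$. ∎

**Proposition 12.** For $w\equiv0$, every trajectory of (9) starting in $\mathcal S$ satisfies $z(k)=0$ and $u(k)=0$ for $k\ge56$.

*Proof.* By (7), $|y(k)|$ is nonincreasing. If $y(k)=0$, then $A=0$, so $z$ and $u$ vanish from time $k+1$ on. If $\theta(1)$ lies on the stem, then $y(1)=0$ by Proposition 11, and we are done.

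Otherwise, the phase stays on the loop for $k\ge1$. Among the pairs of steps $\{1,2\},\dots,\{53,54\}$, at least $25$ contain no change of $p$. Each of these contains a step $k$ with $\psi(\theta(k))=-1/2$ and $\psi(\theta(k+1))=1/2$. At such a step, $d(k)\le0$, and therefore
$$c\ge\tfrac12\min\{1,\sqrt{|y(k)|}\}.$$
By (7), $|y(k+1)|\le(|y(k)|-1/4)_+$. Since $|y(0)|\le25/4$, we obtain $y(55)=0$. ∎

Summing along the nominal trajectory from $(z,\theta)$, we define
$$G_0(z,\theta)=\min\{\theta,\tfrac12\}+\sum_{k=0}^{55}\|(z(k),u(k))\|.$$
This function is continuous on $\mathcal S$ and vanishes only at $(0,0)$. The map $h(\cdot,0)$ preserves $\min\{\theta,1/2\}$. Hence, by Proposition 12,
$$G_0(z',\theta')=G_0(z,\theta)-\|(z,u)\|\qquad\text{for } w=0. \tag{12}$$

### 5.3 Storing the clock in the warmstart

We now turn (9) into a design with $N=17$. The first planned input is the control, the second encodes the phase, and the remaining inputs return the prediction to the origin.

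**Encoding.** All inputs generated by $\kappa$ that satisfy the constraints belong to the compact set
$$\mathcal A=\{(x,u)\in\mathcal Z\mid b=\beta(y,\epsilon+a)\}.$$
Choose a piecewise linear embedding $\gamma:\Theta\to\mathbb R^2$ with $\gamma(\theta)=\theta\,(-10\epsilon,1)$ for $\theta\le1/10$. Let it map the rest of $\Theta$ into the rectangle
$$|a+\epsilon|\le10^{-4},\qquad \tfrac1{10}\le b\le\tfrac12,$$
for example onto a vertical segment topped by a thin triangle. Define
$$e(z,\theta)=\gamma(\theta)+(0,|d|),\qquad \Omega_0=\mathcal Z,\qquad \Omega_1=\{(z,e(z,\theta))\mid(z,\theta)\in\mathcal S\}.$$
Then $\Omega_1\subseteq\mathcal Z$, and $(z,\theta)\mapsto(z,e(z,\theta))$ is a homeomorphism from $\mathcal S$ onto $\Omega_1$.

Moreover, $\Omega_1\cap\mathcal A=\{0\}$. For $\theta>1/10$, the bound (6) gives $|\beta|\le0.04<b$. For $\theta\le1/10$, it gives $|\beta|\le20\theta^2d^2\le\theta/2$, whereas $b=\theta+|d|$. Equality then forces $\theta=d=0$, and hence $y=0$.

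**Return to the origin.** For $2\le i\le16$, let
$$\Omega_i=\{(x,u)\in\mathcal Z\mid u=\kappa(x,t_i(x))\},$$
where $t_i=0$ for even $i$ and $t_i=\min\{1,\sqrt{|y|}\}$ for odd $i$. Let $\mathcal Z_f=[-\frac12,\frac12]\times[-\frac1{16},\frac1{16}]$.

From any point of $\Omega_1$, the state $z_2$ satisfies $|d|\le1$ and $|y|\le7$. Each even stage resets $d$ to zero without increasing $|y|$. By (7), each of the seven odd stages reduces $|y|$ to at most $(|y|-1)_+$. All constraints hold along the way, and $z_{17}=0$.

Consequently, $\mathcal F$ consists exactly of the points
$$s=\big(x,\ (u_0,\ e(z,\theta),\ u_2,\dots,u_{16})\big),\qquad (x,u_0)\in\mathcal Z,\quad z=f_0(x,u_0),\quad (z,\theta)\in\mathcal S, \tag{13}$$
where $u_2,\dots,u_{16}$ are continuous functions of $(z,\theta)$. All the sets involved are compact and semialgebraic, so $\mathcal F$ is triangulable.

**Stage cost.** Let $R(z,\theta)=\sum_{i=2}^{16}\|(z_i,u_i)\|$. This function is continuous on $\mathcal S$ and vanishes at $(0,0)$. Since $\mathcal S$ is compact and $G_0$ vanishes only there, some $\varphi\in\mathcal K$ satisfies $R\le\varphi(G_0)$. Put $G=G_0+\varphi(G_0)$, and define
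$$l=\|(x,u)\|\ \text{ on }\mathcal A,\qquad l(z,e(z,\theta))=G(z,\theta)-R(z,\theta)\ \text{ on }\Omega_1.$$
The two definitions agree at the origin, their only common point, and both are positive elsewhere.

Extend $l$ to a nonnegative continuous function by Tietze's theorem, and add the distance to $\mathcal A\cup\Omega_1$. The result is continuous and positive definite, so it has a $\mathcal K_\infty$ lower bound on the compact set $\mathcal Z$. For any terminal cost with $m(0)=0$, the point (13) then has the cost
$$V(s)=l(x,u_0)+G(z,\theta). \tag{14}$$

**Candidate.** From its arguments $(x^+,\mathbf u,w)$, the function $\xi_c$ recovers
$$z=x^+-(0,w),\qquad \theta=\gamma^{-1}\big(u_1-(0,|d|)\big).$$
It evaluates (9) and returns the sequence consisting of $u$, then $e(z',\theta')$, and then the corresponding return inputs. This map is continuous on the compact set of arguments arising from $\mathcal F\times[-1,1]$, and we extend it by Tietze's theorem.

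Proposition 11 gives (a) of Proposition 4. For $w=0$, we have $(z,u)\in\mathcal A$. Since $\varphi$ is increasing, (12) and (14) give
$$V(g(s,0))=\|(z,u)\|+G(z',\theta')\le G(z,\theta)=V(s)-l(x,u_0),$$
which is (b).

**Terminal cost.** Let $x=(d,y)\in\mathcal Z_f$, and consider the two targets $t\in\{0,-2\sqrt{|y|}\}$. For both, $(x,\kappa(x,t))\in\mathcal A$ and $((t,0),0)\in\mathcal S_1$. The two speeds differ by $2\sqrt{|y|}$, so one of them satisfies $|c|\ge\sqrt{|y|}\ge|y|$. By (7), this target gives $f_0(x,\kappa(x,t))=(t,0)$, and hence a point of the form (13) with $\theta=0$. Condition (c) therefore holds with
$$m(x)=\max_{t\in\{0,\,-2\sqrt{|y|}\}}\Big(\|(x,\kappa(x,t))\|+G((t,0),0)\Big).$$
This function is continuous and nonnegative on $\mathcal Z_f$, with $m(0)=0$, and we extend it with these properties.

By Proposition 4, the design is valid and $\bar{\mathcal F}_\rho=\mathcal F$, so it is also regular. This completes the proof of Theorem 10. ∎

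The construction does not contradict Brockett's condition. The continuous map $g_0$ drives the plant state to zero but does not erase the phase. That is done by the discontinuous switch to $\xi_f$, which the filter already contains. By (14), a warmstart with its phase on the loop costs at least $1/2$, so it is replaced whenever $x\in\mathcal Z_f$ and $m(x)<1/2$.

### 5.4 Narrow lanes

The clock uses lateral room while it starts and when it loses a stroke. Without enough room, continuity is restrictive on its own.

**Proposition 13.** Let $\epsilon=0$, $\bar d\ge1$, $\bar y=1$ and $2/3<\bar w\le1$. Then (5) admits no valid design, whether or not it is regular or shifting. However, a discontinuous state feedback satisfies the constraints and is robustly asymptotically stabilizing on $[-1,1]^2$.

*Proof.* Suppose that a valid design exists. By (2) and item 4 of Definition 1, $g(0,0)=0$. Let $C$ be the connected component of the origin in $\bar{\mathcal F}_\rho$. The set $g(C\times\mathcal W)$ is connected and contains the origin, so it lies in $C$.

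For every $s\in C$, the nominal successor must satisfy $|y|\le1-\bar w$, since both disturbances $\pm\bar w$ are possible. The state of $g(s,\bar w)$ thus has $y\ge2\bar w-1$. Its first input must restore $|y|\le1-\bar w$, which requires
$$|a|\ge|ab|\ge3\bar w-2>0.$$
By continuity, this input $a$ has the same sign for all $s\in C$. Iterating $g_{\bar w}$ from the origin therefore makes $d$ unbounded, a contradiction.

For the second claim, take $a=-\operatorname{sgn}(d)\max\{|d|,\sqrt{|y|}\}$ and $b=-y/a$, with $\operatorname{sgn}(0)=1$ and $u=0$ at the origin. On $[-1,1]^2$, this input is admissible and gives $y^+=w$ and $|d^+|\le\sqrt{|y|}$. ∎

## 6. Conclusion

For a path-connected disturbance set and a triangulable admissible set, a continuous shifted candidate requires a constrained steady state for every constant disturbance. No choice of horizon, cost or tightening removes this requirement. For a slow vehicle in a wide lane, the bound is exact and equals the fraction $\epsilon$ of the physical limit. A continuous candidate that stores a clock reaches the full limit within the existing assumptions, even at standstill, while at standstill in a narrow lane no valid design does.

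The clock design is an existence result with a tailored cost. We have not determined the shortest horizon that reaches the physical limit, nor whether a quadratic cost can reach it at standstill.
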